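\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\qtil}{\tilde q}
\newcommand{\one}{\mathbf{1}}

\title{Provable Bayesian Inference via Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many inference algorithms alternate between reweighting particles and fitting a density to them. A good fit needs posterior samples, and posterior samples need a good fit, so guarantees for general models have required exponentially many particles. We break this circle for data drawn from the model. Split the data into $T$ mini-batches, each of which raises the posterior density by a factor of at most $B$. Suppose that every partial posterior is at most $C$ times some member of a family that can be learned in $KL$-divergence from $m$ samples. Our algorithm, \emph{Boosted Particle Mirror Descent}, then samples from the posterior with expected error $\epsilon$ after $\tilde O(BCmT^2/\epsilon)$ likelihood queries. We assume no smoothness, log-concavity or mixing, and the posterior may have exponentially many modes. A lower bound for all algorithms matches the dependence on all five parameters up to logarithms. The running time is polynomial for Gaussian, mean-field and tree-structured families. No algorithm has such a guarantee for arbitrary data, or when the partial posteriors are replaced by tempered ones.
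\end{abstract}

\section{Introduction}

Given a prior $p(\theta)$ and data $X$, Bayesian inference asks for samples and expectations under the posterior $q^*(\theta)\propto p(\theta)p(X|\theta)$. When the likelihood is a black box, this is a search problem as well as an integration problem, since the posterior typically lives on an exponentially small part of the prior. The reverse task, fitting a density to samples that are already available, is far better understood. It is therefore natural to ask whether a density estimator can be turned into an inference algorithm.

Dai, He, Dai and Song~\cite{pmd} took a step in this direction with Particle Mirror Descent (PMD). It reweights particles by a stochastic functional gradient and smooths them with a kernel density estimator, using likelihood values only. Its guarantees are meaningful mainly in low dimension. With fixed particles, their number must grow linearly in $\sup q^*/p$. With the kernel estimator, a $KL$ error $\epsilon$ takes $\epsilon^{-(2+d/\beta)}$ particles for $\beta$-smooth models in dimension $d$. Other methods run a similar loop with mixtures or neural densities~\cite{cappe,papamakarios,prangle,midgley}. To our knowledge, it has not been shown that they find a good approximation at polynomial cost when their family contains one. The obstacle is that a region missed by one fit receives no particles afterwards, while its posterior mass may keep growing.

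A second line of research obtains polynomial bounds from Markov chain moves. For multimodal targets, it assumes a small number of modes, rapid mixing within each of them, and lower bounds on their weights along the path~\cite{mathews,lee24}. For worst-case targets some restriction is unavoidable: perturbed mixtures of two Gaussians already need exponentially many queries~\cite{glr}.

In this paper, we prove that \emph{Bayesian inference reduces to density estimation}, on average over data generated by the model. If good importance sampling proposals for the partial posteriors exist in a learnable family, then comparably good ones can be found starting from the prior. The algorithm, Boosted Particle Mirror Descent (BPMD), has the following properties.

\noindent{\bf Generality.} The parameter space is arbitrary and only likelihood values are used. No Markov chain is run, and the number and geometry of the modes play no role.

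\noindent{\bf Modularity.} The density estimator is a subroutine, for instance maximum likelihood. Neither the family nor the estimator has to be precise. A constant factor in density and a constant excess $KL$-divergence suffice for arbitrarily accurate inference.

\noindent{\bf Theoretical guarantees.} BPMD converges in integral approximation, total variation and $KL$-divergence. The dimension does not appear explicitly in the bounds, and $\sup q^*/p$ appears only through its logarithm.

\noindent{\bf Optimality.} The query complexity is optimal up to logarithms. Dai et al.\ asked for the optimal complexity in their H\"older setting; we determine it in this dimension-free setting.

We first describe the sequential view behind the algorithm, and then present the algorithm, its guarantees and examples. All proofs are in the appendix.

Throughout, densities are taken with respect to a fixed $\sigma$-finite measure. We write $q(U)=\int_Uq$, $q|U$ for $q$ conditioned on $U$, $x_{[t]}=(x_1,\dots,x_t)$, and $\log_+=\max\{\log,0\}$. Total variation is $TV(q,h)=\int(q-h)_+$, and $\tilde O$ hides logarithmic factors.

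\section{Sequential View of Bayesian Inference}

Let $\theta^*\sim p$, and let the mini-batches $x_1,\dots,x_T$ be generated from conditional densities $p(x_t|\theta^*,x_{[t-1]})$. Independent observations are a special case. The \emph{partial posteriors} are
\[
q_t=\frac{w_t}{Z_t},\qquad w_t(\theta)=p(\theta)\prod_{s\le t}p(x_s|\theta,x_{[s-1]}),\qquad Z_t=\int w_t,
\]
so that $q_0=p$ and $q_T=q^*$. We can sample from and evaluate the prior. A \emph{query} returns $w_t(\theta)$ for a chosen $t$ and $\theta$. Unless stated otherwise, expectations are over the data and the randomness of the algorithm.

\subsection{Mirror Descent with Unit Steps}

The prox-mapping used by PMD is $\mathbf P_q(g)\propto q\,e^{-g}$. With full gradients and fractional steps, its iterates are the tempered posteriors, proportional to $p(\theta)p(X|\theta)^\lambda$~\cite{cck}. We take a unit step on each mini-batch in turn, which gives the path $q_t=\mathbf P_{q_{t-1}}(-\log p(x_t|\cdot,x_{[t-1]}))$ of static sequential Monte Carlo~\cite{chopin}. This path is a martingale~\cite{doob}: for every set $U$,
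\begin{equation}\label{eq:mart}
\EE[q_t(U)\,|\,x_{[t-1]}]=\PP(\theta^*\in U\,|\,x_{[t-1]})=q_{t-1}(U).
\end{equation}
Proposition~\ref{prop:need} shows that the choice between the two paths is essential.

\subsection{Error Tolerance of the Updates}

We measure the quality of a proposal $h$ by its \emph{missing mass} at level $A$,
\[
\Mc_A(q\|h):=q\big(\{q>Ah\}\big).
\]
Outside this mass, the importance weights $q/h$ are at most $A$. The size of the $t$-th step is measured by $\beta_t:=\EE\,\Mc_B(q_t\|q_{t-1})$. It vanishes if the likelihood of $x_t$ varies over $\theta$ by a factor of at most $B$. If $x_t$ takes at most $k$ values, then $\beta_t\le k/B$, since $q_t\le Bq_{t-1}$ unless $x_t$ has predictive probability below $1/B$.

\begin{lemma}\label{lem:tolerant}
Let the density $\qtil_{t-1}$ depend only on $x_{[t-1]}$ and on randomness independent of the data. Then
\[
\EE\big[\Mc_{AB}(q_t\|\qtil_{t-1})\,\big|\,x_{[t-1]},\qtil_{t-1}\big]\le \Mc_A(q_{t-1}\|\qtil_{t-1})+\EE\big[\Mc_B(q_t\|q_{t-1})\,\big|\,x_{[t-1]}\big].
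\]
\end{lemma}

New data thus do not amplify the missing mass on average, but they raise the level from $A$ to $AB$. The main task is to bring the level back to $A$ while \emph{adding} only $O(\epsilon/T)$ to the missing mass. Multiplying it by a constant in each round would give a bound exponential in $T$.

\section{Boosted Particle Mirror Descent Algorithm}

Let $\Hc_t$ be a family of densities. A \emph{learner} takes $m\ge1$ i.i.d.\ points from a density $\nu$ and returns a density $\hat h$, not necessarily in $\Hc_t$, that can be sampled and evaluated. We call it \emph{$(m,\Delta)$-accurate on $\nu$} if, for some event $\mathcal E$ of probability at least $1/2$,
\[
\EE\big[KL(\nu\|\hat h)\,\big|\,\mathcal E\big]\le\inf_{h\in\Hc_t}KL(\nu\|h)+\Delta .
\]
This includes guarantees in expectation and guarantees with constant probability. The family and the learner may depend on $x_{[t]}$, but not on later data.

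For $C\ge1$, we measure approximation error by the part of the $KL$-divergence above level $C$,
\[
KL_C(q\|h):=\int q\log_+\frac{q}{Ch}.
\]
It is zero when $q\le Ch$. The inequalities $\log_+y\le y/e$ and $y\log_+(y/e)\le y\log y-y+1$ also give
\begin{equation}\label{eq:klc}
KL_C(q\|h)\le\frac1{eC}\int\frac{q^2}{h},\qquad KL_e(q\|h)\le KL(q\|h).
\end{equation}

Given $B,C\ge1$, $\Delta\ge0$ and $\epsilon\in(0,1)$, we set
\begin{equation}\label{eq:par}
\eta=\frac{\epsilon}{9T},\qquad K=Ce^{\Delta+2},\qquad R=\Big\lceil8\log\frac K\eta\,\log\frac1\eta\Big\rceil,\qquad A=16KR .
\end{equation}
In what follows, $\kappa_t=\kappa_t(x_{[t]})\in[0,\infty]$ is any quantity such that
\begin{itemize}
\item[(i)] $\inf_{h\in\Hc_t}KL_C(q_t\|h)\le\kappa_t$;
\item[(ii)] the learner is $(m,\Delta)$-accurate on $q_t|U$ whenever $q_t(U)\ge\max\{\eta,\kappa_t\}$.
\end{itemize}
The basic case is $\kappa_t=0$. Taking $\kappa_t=\infty$ on exceptional data exempts them from both conditions. We write $\alpha_t:=\EE\min\{1,\kappa_t\}$.

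\subsection{Posterior Approximation Using a Single Fit}

One fit is not enough for our purpose. A bound on $KL(q_t\|\hat h)$ makes the missing mass decay only like $1/\log A$, so a missing mass of $1/T$ would require $A$ exponential in $T$. What a single fit does achieve is to cover a noticeable fraction of \emph{any} region on which it is trained, at a level that does not depend on the mass of that region.

\begin{lemma}\label{lem:weak}
Fix the data and a set $U$ with $q_t(U)\ge\max\{\eta,\kappa_t\}$. If $\hat h$ is learned from $m$ i.i.d.\ points of $q_t|U$, then
\[
\EE\,q_t\big(U\cap\{q_t\le K\hat h\}\big)\ge\frac{q_t(U)}{4\log(K/\eta)} .
\]
\end{lemma}

The reason is that $\hat h$ integrates to one. It cannot be large enough on a tiny part of $U$ to compensate, in log-likelihood, for being too small on the rest.

\subsection{Posterior Approximation Using Repeated Fits}

Lemma~\ref{lem:weak} suggests fitting again on the particles that no earlier fit has covered, and averaging the fits. The particles are obtained by rejection sampling from $\qtil_{t-1}$, with acceptance probabilities computed from $w_t$. They therefore follow the exact posterior on the region being sampled, and earlier fits affect only the extent of that region. The unknown $Z_t$ is needed only up to a constant factor. These steps are lines 3--10 of Algorithm~\ref{alg}.

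\begin{theorem}\label{thm:step}
Fix the data and $\qtil_{t-1}$, and suppose that $s:=\Mc_{AB}(q_t\|\qtil_{t-1})\le1/4$. Then $Z_t\le\hat Z\le16Z_t$ with probability at least $1-\eta$. Conditionally on this event,
\[
\EE\,\Mc_A(q_t\|\qtil_t)\le s+2\eta+\min\{1,\kappa_t\}.
\]
\end{theorem}

The coefficient of $s$ is exactly one, whatever the values of $C$ and $\Delta$.

\subsection{Overall Algorithm}

Algorithm~\ref{alg} applies this procedure after each mini-batch and ends with importance sampling. The sets $U_r$ are implicit: membership is tested with one query and $O(R)$ density evaluations. Only a mixture of $R$ densities passes from one round to the next. In degenerate cases, we replace $\hat Z=0$ by $1$, and we use equal final weights if all of them vanish.

\begin{algorithm}[h]
\caption{Boosted Particle Mirror Descent, with the parameters in \eqref{eq:par} and $n\ge2$ output particles}\label{alg}
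\begin{algorithmic}[1]
\STATE $\qtil_0\leftarrow p$
\FOR{$t=1,\dots,T$}
\STATE $\hat Z\leftarrow$ twice the median of $2\lceil4\log(1/\eta)\rceil+1$ independent averages of $w_t/\qtil_{t-1}$, each over $\lceil128AB\rceil$ draws from $\qtil_{t-1}$
\STATE $u\leftarrow w_t/\hat Z$, \quad $U_0\leftarrow\{u\le AB\,\qtil_{t-1}\}$
\FOR{$r=1,\dots,R$}
\STATE Draw $\lceil32ABm/\eta\rceil$ particles from $\qtil_{t-1}$, and keep each with probability $\one_{U_{r-1}}\,u/(AB\,\qtil_{t-1})$
\STATE $h_r\leftarrow$ the learner's output on the first $m$ kept particles ($h_r\leftarrow p$ if there are fewer)
\STATE $U_r\leftarrow U_{r-1}\cap\{u>Kh_r\}$
\ENDFOR
\STATE $\qtil_t\leftarrow\frac1R\sum_{r=1}^Rh_r$
\ENDFOR
\STATE Return $\theta_1,\dots,\theta_n$ drawn i.i.d.\ from $\bar q=(\qtil_T+p)/2$, with normalized weights $\omega_i\propto w_T(\theta_i)/\bar q(\theta_i)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

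We show that BPMD ({\bf i}) finds a proposal that covers the posterior, and hence converges both weakly and strongly; and ({\bf ii}) does so with an optimal number of queries. Let
\[
\delta:=\sum_{t=1}^T(\alpha_t+\beta_t),\qquad \bar\epsilon:=\epsilon+4\delta .
\]
In the setting of the abstract, $\delta=0$ and $\Delta=O(1)$.

\begin{theorem}[Reduction to density estimation]\label{thm:main}
For every model, the main loop of BPMD calls the learner at most $TR$ times, makes
\[
O\Big(e^{\Delta}\,\frac{BCmT^2}{\epsilon}\,\log^4\frac{KT}{\epsilon}\Big)
\]
queries, and produces a density with $\EE\,\Mc_A(q^*\|\qtil_T)\le\bar\epsilon$.
\end{theorem}

\paragraph{Remark.} On the sets in condition (ii), the best $KL$-divergence within $\Hc_t$ is at most $\log(eC/\eta)$; see \eqref{eq:opt}. A learner that is optimal only up to a constant \emph{factor} therefore has $\Delta=O(\log(C/\eta))$ and still gives a polynomial bound. Mild misspecification is also allowed. If the actual law of the data has density at most $\varrho$ with respect to the model's marginal, all our bounds on expected errors hold after multiplication by $\varrho$.

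\subsection{Weak and Strong Convergence of BPMD}

\begin{theorem}[Integral approximation]\label{thm:weak}
For every bounded $f$,
\[
\EE\Big|\sum_{i=1}^n\omega_if(\theta_i)-\int q^*f\Big|\le\|f\|_\infty\Big(4\bar\epsilon+2\sqrt{2A/n}\Big).
\]
The average of $w_T(\theta_i)/\bar q(\theta_i)$ estimates the marginal likelihood $Z_T$ with expected relative error at most $2\bar\epsilon+\sqrt{2A/n}$.
\end{theorem}

\begin{theorem}[Total variation and $KL$-divergence]\label{thm:strong}
Let $\hat q$ be the law, given the data, of one particle chosen with probabilities $\omega_i$. Then
\[
\EE\,TV(q^*,\hat q)\le\bar\epsilon+2A/n .
\]
If $q^*\le C_0\,p$ almost surely, then also $\EE\,KL(q^*\|\hat q)\le\bar\epsilon\log(1+C_0)+2A/n$.
\end{theorem}

\paragraph{Remark.} The condition $q^*\le C_0p$ is the ``good prior'' condition of \cite{pmd}, where the number of particles is linear in $C_0$. Here the good proposal only has to exist in the family, and the algorithm finds a substitute for it.

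A query in round $t$ reads the first $t$ mini-batches, so BPMD is not a one-pass algorithm. For i.i.d.\ data, however, the mini-batches can grow geometrically.

\begin{proposition}\label{prop:batch}
Let the data consist of $N$ points that are i.i.d.\ given $\theta$, with $p(z|\theta)\le Vp(z|\theta')$ for all $z,\theta,\theta'$. Suppose that $\Gamma:=\EE\int(q^*)^2/p$ is finite, and let $L=\log(144\,\Gamma N^2/\epsilon^2)$. After $j$ points, let the next mini-batch contain $\max\{1,\lfloor j/(8VL)\rfloor\}$ points, or all remaining points if there are fewer. Then $T=O(VL\log 2N)$, and $\sum_t\beta_t\le\epsilon$ for $B=\max\{V,4eT/\epsilon\}$.
\end{proposition}

Since $\Gamma\le C_0$, both $T$ and $B$ are then polylogarithmic in $N$ and $C_0$.

\subsection{Optimality of BPMD}

Consider algorithms that know the prior, the data, and families with $\log|\Hc_t|\le D$. The likelihood is accessible only through queries, under the promise that $\delta\le\epsilon/8$ for $\kappa_t=\inf_{h\in\Hc_t}KL_C(q_t\|h)$. Let $Q^*$ be the worst-case number of queries needed to output a point whose law $\hat q$, given the data, satisfies $\EE\,TV(q^*,\hat q)\le\epsilon$. Such families can be learned with $m=\lceil D\rceil$ and $\Delta=1$ (Appendix~\ref{app:learn}).

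\begin{theorem}[Optimal complexity]\label{thm:lower}
Let $\Lambda=\log(BCDT/\epsilon)$. If $B\ge8$, $C\ge12$, $\epsilon\le1/32$, $T\ge4\Lambda$ and $D\ge24\Lambda^2$, then
\[
\frac{c_1}{\Lambda^3}\cdot\frac{BCDT^2}{\epsilon}\;\le\;Q^*+1\;\le\;c_2\Lambda^4\cdot\frac{BCDT^2}{\epsilon}
\]
for absolute constants $c_1,c_2>0$. The lower bound holds even if a query at $\theta$ reveals the entire distribution of the data under $\theta$.
\end{theorem}

The factor $T^2$ has a simple meaning. Each of the $T$ rounds must be searched for regions of total mass $\epsilon/T$, and the searches cannot be shared between rounds. The next result shows that the averaging over the data and the choice of path are both necessary.

\begin{proposition}\label{prop:need}
There is a family $\Hc$ with $\log|\Hc|\le T$ such that, in each of the following cases, any algorithm needs at least $2^{T-2}-1$ queries to reach total variation error below $1/4$.
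\begin{itemize}
\item[(a)] The data are arbitrary, $q_t\le2q_{t-1}$, and every $q_t$ is at most twice a member of $\Hc$.
\item[(b)] The data come from the model and the error is averaged over them. The tempered posteriors $\pi_t\propto p(\theta)p(X|\theta)^{t/T}$ satisfy $\pi_t\le3\pi_{t-1}$, and every $\pi_t$ is at most twice a member of $\Hc$.
\end{itemize}
\end{proposition}

\paragraph{Open question.} The models in the proof of Theorem~\ref{thm:lower} have observations that are not identically distributed. We do not know the optimal dependence on $L$ for the i.i.d.\ models of Proposition~\ref{prop:batch}.

\section{Related Work}

\paragraph{Relation to adaptive importance sampling.} PMD~\cite{pmd} and its refinement in \cite{korba} use kernel estimators. For smoothness classes, exponential dependence on the dimension is inherent in the worst case~\cite{holzmuller}. Fitting proposals along the partial posteriors goes back to \cite{chopin,balakrishnan}, and adding mixture components where the weights are large is the idea of incremental mixture importance sampling~\cite{raftery}. Our contribution is a version of this loop with a polynomial and optimal guarantee for an arbitrary learner. The truncation argument for the final importance sampling step follows \cite{chatterjee}. Bounds on the law of a resampled particle of the kind used in Theorem~\ref{thm:strong} appear in \cite{huggins}.

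\paragraph{Relation to boosting.} Repeated fitting has been used to make generative models cover a distribution from which samples are \emph{given}~\cite{adagan,zhong}. The densifiers of \cite{dds} are a related notion of coverage. Boosting variational inference~\cite{guo,campbell} needs no samples, but its subproblems are optimizations over the unknown likelihood, and so they contain the search problem. Our learner sees only a finite sample and never queries the likelihood.

\paragraph{Relation to SMC and MCMC.} Guarantees for multimodal targets rely on local mixing, together with weight bounds along the path~\cite{mathews,lee24}, a warm start in each mode~\cite{lee25}, or samples from the target~\cite{koehler}. They hold for a fixed target, and their assumptions are incomparable with ours. Averaging over data from the model is classical in filter stability~\cite{clark}. It is also used in \cite{xun} to analyze annealing over the measurement noise for log-concave and locally log-concave priors.

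\paragraph{Summary of the comparison.} Table~\ref{tab} lists what each guarantee requires.

\begin{table}[h]
\centering\small
\caption{Guarantees for particle methods.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Method & Requirement & Particles & Data\\
\hline
PMD, fixed particles & $q^*\le C_0p$ & linear in $C_0$ & any\\
PMD, kernel estimator & $\beta$-H\"older model & $\epsilon^{-(2+d/\beta)}$ per round & any\\
SMC with MCMC moves & few modes, local mixing, weight bounds & polynomial & any\\
BPMD & learnable proposals exist & $\tilde O(BCmT^2/\epsilon)$ in total & from the model\\
\hline
\end{tabular}
\end{table}

\section{Examples}

\paragraph{Standard variational families.} These have efficient learners, so the reduction bounds the running time. We count queries, arithmetic operations and elementary random draws at unit cost.

\begin{corollary}\label{cor:time}
Let $\Hc$ be one of the following families: all Gaussians on $\mathbb R^d$; all product distributions on $\{0,1\}^d$; all tree-structured distributions on $\{0,1\}^d$; or all Bayesian networks on $\{0,1\}^d$ with a given variable order and constant in-degree. Suppose that $\sum_t\beta_t\le\epsilon$. Suppose also that for each $t$, with probability at least $1-\epsilon/T$, some $h\in\Hc$ satisfies $\int q_t^2/h\le C_2$. Then BPMD achieves $\EE\,TV(q^*,\hat q)=O(\epsilon)$ in time polynomial in $d$, $B$, $C_2$, $T$ and $1/\epsilon$.
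\end{corollary}

The condition says that some member of the family would give an effective sample size of a fraction $1/C_2$. That member is unknown, and its graph may change with $t$. The likelihood may be discontinuous, and the posteriors may have exponentially many modes. For example, observing the parities of $d/2$ disjoint pairs of uniform bits gives a tree-structured posterior on $2^{d/2}$ isolated points of the cube.

\paragraph{Expensive likelihoods.} When only queries are counted, no condition on the shape of the posteriors is needed.

\begin{corollary}\label{cor:query}
Suppose that the likelihood is an unknown member of a known set of at most $e^D$ models, where $D\ge1$, and that $\sum_t\beta_t\le\epsilon$. Then $\tilde O(BDT^2/\epsilon)$ queries suffice for $\EE\,TV(q^*,\hat q)=O(\epsilon)$.
\end{corollary}

For observations over a fixed finite alphabet, the number of queries is thus polynomial in $T$, $1/\epsilon$ and the description length of the black box. By Proposition~\ref{prop:need}(a), it can be exponential for arbitrary data.

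\section{Conclusion}

For data drawn from the model, learning proposals for the partial posteriors from samples is enough to sample the posterior from scratch. The martingale property keeps missed regions from growing on average, and repeated fitting turns a crude density estimator into nearly complete coverage. The resulting algorithm uses only likelihood values, as PMD does, and its query complexity is optimal up to logarithms.

{\small
\begin{thebibliography}{99}
\bibitem{balakrishnan} S.~Balakrishnan and D.~Madigan. A one-pass sequential Monte Carlo method for Bayesian analysis of massive datasets. \emph{Bayesian Analysis}, 2006.
\bibitem{campbell} T.~Campbell and X.~Li. Universal boosting variational inference. \emph{NeurIPS}, 2019.
\bibitem{cappe} O.~Capp\'e, R.~Douc, A.~Guillin, J.-M.~Marin and C.~Robert. Adaptive importance sampling in general mixture classes. \emph{Statistics and Computing}, 2008.
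\bibitem{chatterjee} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 2018.
\bibitem{chopin} N.~Chopin. A sequential particle filter method for static models. \emph{Biometrika}, 2002.
\bibitem{cck} N.~Chopin, F.~Crucinio and A.~Korba. A connection between tempering and entropic mirror descent. \emph{ICML}, 2024.
\bibitem{chowliu} C.~Chow and C.~Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 1968.
\bibitem{clark} J.~Clark, D.~Ocone and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Mathematics of Control, Signals and Systems}, 1999.
\bibitem{pmd} B.~Dai, N.~He, H.~Dai and L.~Song. Provable Bayesian inference via particle mirror descent. \emph{AISTATS}, 2016. arXiv:1506.03101.
\bibitem{dds} A.~De, I.~Diakonikolas and R.~Servedio. Learning from satisfying assignments. \emph{SODA}, 2015.
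\bibitem{doob} J.~Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 1949.
\bibitem{glr} R.~Ge, H.~Lee and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem{guo} F.~Guo, X.~Wang, K.~Fan, T.~Broderick and D.~Dunson. Boosting variational inference. Preprint, 2016.
\bibitem{holzmuller} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. \emph{JMLR}, 2025.
\bibitem{huggins} J.~Huggins and D.~Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli}, 2019.
\bibitem{koehler} F.~Koehler, H.~Lee and T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. \emph{COLT}, 2025.
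\bibitem{korba} A.~Korba and F.~Portier. Adaptive importance sampling meets mirror descent: a bias-variance tradeoff. \emph{AISTATS}, 2022.
\bibitem{lee24} H.~Lee and M.~Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.
\bibitem{lee25} H.~Lee and M.~Santana-Gijzen. Sampling from multimodal distributions with warm starts: non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.
\bibitem{mathews} J.~Mathews and S.~Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672.
\bibitem{midgley} L.~Midgley, V.~Stimper, G.~Simm, B.~Sch\"olkopf and J.~M.~Hern\'andez-Lobato. Flow annealed importance sampling bootstrap. \emph{ICLR}, 2023.
\bibitem{papamakarios} G.~Papamakarios and I.~Murray. Fast $\epsilon$-free inference of simulation models with Bayesian conditional density estimation. arXiv:1605.06376.
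\bibitem{prangle} D.~Prangle and C.~Viscardi. Distilling importance sampling for likelihood free inference. arXiv:1910.03632.
\bibitem{raftery} A.~Raftery and L.~Bao. Estimating and projecting trends in HIV/AIDS generalized epidemics using incremental mixture importance sampling. \emph{Biometrics}, 2010.
\bibitem{adagan} I.~Tolstikhin, S.~Gelly, O.~Bousquet, C.-J.~Simon-Gabriel and B.~Sch\"olkopf. AdaGAN: boosting generative models. \emph{NeurIPS}, 2017.
\bibitem{xun} Z.~Xun, S.~Gupta and E.~Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. Preprint, 2025.
\bibitem{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\bibitem{zhong} P.~Zhong, Y.~Mo, C.~Xiao, P.~Chen and C.~Zheng. Rethinking generative mode coverage: a pointwise guaranteed approach. \emph{NeurIPS}, 2019.
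\end{thebibliography}}

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{Error Bound for One Round}

\begin{proof}[Proof of Lemma~\ref{lem:tolerant}]
We have $\{q_t>AB\,\qtil_{t-1}\}\subseteq\{q_{t-1}>A\,\qtil_{t-1}\}\cup\{q_t>Bq_{t-1}\}$. Given $x_{[t-1]}$ and $\qtil_{t-1}$, the first set on the right is fixed and $x_t$ still has its predictive distribution. Take $q_t$-probabilities and apply \eqref{eq:mart} to that set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $a=q_t(U)$ and $\nu=q_t|U$. For every $h$,
\[
KL(\nu\|h)=\log\frac Ca+\frac1a\int_Uq_t\log\frac{q_t}{Ch}\le\log\frac Ca+\frac{KL_C(q_t\|h)}a .
\]
Since $a\ge\kappa_t$, it follows that
\begin{equation}\label{eq:opt}
\inf_{h\in\Hc_t}KL(\nu\|h)\le\log(eC/a).
\end{equation}
Condition on the learner's event $\mathcal E$. Draw an independent $\theta\sim\nu$ and put $Y=\log(q_t(\theta)/\hat h(\theta))$. Then
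\[
\EE Y=\EE\,KL(\nu\|\hat h)+\log a\le\log K-1,\qquad \EE e^{-Y}=\frac{\EE\,\hat h(U)}a\le\frac1a .
\]
Let $\rho=\PP(Y\le\log K)$, which is positive by the first inequality. By the second inequality and Jensen's inequality, $\EE[Y\,|\,Y\le\log K]\ge\log(a\rho)$. Hence
\[
\log K-1\ge(1-\rho)\log K+\rho\log(a\rho).
\]
Rearranging gives $\rho\log(K/a)\ge1-\rho\log(1/\rho)\ge1-1/e$, so $\rho\ge1/(2\log(K/\eta))$. Given $\mathcal E$, the expected covered mass is $a\rho$, and $\PP(\mathcal E)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{The scale.} For $\theta\sim\qtil_{t-1}$, let $W=q_t(\theta)/\qtil_{t-1}(\theta)$ and $W'=W\one\{W\le AB\}$. Then $\EE W\le1$, $\EE W'=1-s\ge3/4$ and $\operatorname{Var}W'\le AB$. An average of $\lceil128AB\rceil$ copies of $W$ exceeds $8$ with probability at most $1/8$, by Markov's inequality. It falls below $1/2$ with probability at most $1/8$, by Chebyshev's inequality for $W'$. By Hoeffding's inequality, the median of at least $8\log(1/\eta)$ such averages lies in $[1/2,8]$ with probability at least $1-\eta$. This is the first claim. From now on we fix such a $\hat Z$, so that
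\[
q_t/16\le u\le q_t,\qquad q_t(U_0^c)\le s .
\]

\emph{The fits.} Let $\zeta=\max\{\eta,\kappa_t\}$, and condition on the first $r-1$ fits. Suppose that $q_t(U_{r-1})\ge\zeta$. Each particle in line 6 is kept with probability $\int_{U_{r-1}}u/(AB)\ge\eta/(16AB)$. The expected number of draws needed to keep $m$ particles is thus at most $16ABm/\eta$, so $m$ particles are kept with probability at least $1/2$. Given which draws are kept, the kept particles are i.i.d.\ from $q_t|U_{r-1}$. Since $\{q_t\le Kh_r\}\subseteq\{u\le Kh_r\}$, Lemma~\ref{lem:weak} gives
\[
\EE\,q_t(U_r)\le(1-\gamma)\,q_t(U_{r-1}),\qquad\gamma=\frac1{8\log(K/\eta)} .
\]
The sets $U_r$ decrease, so $X_r=q_t(U_r)\one\{q_t(U_r)\ge\zeta\}$ satisfies $\EE X_r\le(1-\gamma)\EE X_{r-1}$. Therefore $\EE X_R\le e^{-\gamma R}\le\eta$, and
\[
\EE\,q_t(U_R)\le\min\{1,\zeta+\eta\}\le2\eta+\min\{1,\kappa_t\}.
\]

\emph{The mixture.} Every point of $U_0\setminus U_R$ satisfies $u\le Kh_r$ for some $r$. At such a point, $q_t\le16u\le16KR\,\qtil_t=A\,\qtil_t$. Hence $\Mc_A(q_t\|\qtil_t)\le q_t(U_0^c)+q_t(U_R)$.
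\end{proof}

\section{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_t=\Mc_A(q_t\|\qtil_t)$ and $s_t^-=\Mc_{AB}(q_t\|\qtil_{t-1})$. We use the function $\phi(s)=\min\{1,4s\}$, which is concave, nondecreasing and $4$-Lipschitz. Lemma~\ref{lem:tolerant} and the conditional Jensen inequality give
\[
\EE\phi(s_t^-)\le\EE\phi(s_{t-1})+4\beta_t .
\]
If $s_t^-\le1/4$, then Theorem~\ref{thm:step} and Jensen's inequality give
\[
\EE[\phi(s_t)\,|\,x_{[t]},\qtil_{t-1}]\le\eta+\phi(s_t^-)+4\big(2\eta+\min\{1,\kappa_t\}\big).
\]
If $s_t^->1/4$, the same inequality holds because $\phi(s_t^-)=1$. We obtain the recurrence
\[
\EE\phi(s_t)\le\EE\phi(s_{t-1})+9\eta+4(\alpha_t+\beta_t).
\]
Since $s_0=0$ and $s_T\le\phi(s_T)$, we conclude that $\EE s_T\le9\eta T+4\delta=\bar\epsilon$.

Each draw needs one query. One round therefore makes $O(RABm/\eta)=O(KR^2BmT/\epsilon)$ queries. There are $T$ rounds, and $R=O(\log^2(KT/\epsilon))$.
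\end{proof}

In the next two proofs, we condition on the data and on $\qtil_T$, and we write $W=q^*/\bar q$. Under $\bar q$, the function $W$ has mean one. It is at most $2A$ on the set $S=\{q^*\le A\,\qtil_T\}$, and $q^*(S^c)=s_T$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $\|f\|_\infty\le1$ and $I(f)=\frac1n\sum_iW(\theta_i)f(\theta_i)$. The term $I(f\one_S)$ has variance at most $2A/n$. The term $I(f\one_{S^c})$ has mean absolute deviation at most $2s_T$. Thus
\[
\EE\Big|I(f)-\int q^*f\Big|\le\sqrt{2A/n}+2s_T .
\]
The case $f=1$ is the claim about $Z_T$. The estimate $\hat f=\sum_i\omega_if(\theta_i)$ satisfies $|\hat f|\le1$ and $I(f)=I(1)\hat f$. Hence $|\hat f-\int q^*f|\le|I(f)-\int q^*f|+|I(1)-1|$. Taking expectations and applying Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Where $q^*(\theta)>0$, the density of the chosen particle is, by symmetry and Jensen's inequality,
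\[
n\,\bar q(\theta)\,\EE\frac{W(\theta)}{W(\theta)+\sum_{i\ge2}W(\theta_i)}\ \ge\ \frac{q^*(\theta)}{1+W(\theta)/n}.
\]
Its total variation distance from $q^*$ is therefore at most $\int q^*\min\{1,W/n\}\le s_T+2A/n$. If $q^*\le C_0p$, then $W/n\le C_0$. The $KL$-divergence is then at most $\int q^*\log(1+W/n)\le s_T\log(1+C_0)+2A/n$. Both divergences are convex, so we may average over $\qtil_T$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

For the upper bound, run BPMD with $\epsilon/4$ in place of $\epsilon$, with the learner for finite families, and with $n=\lceil8A/\epsilon\rceil$. Theorem~\ref{thm:strong} bounds the error by $\epsilon/4+\epsilon/2+\epsilon/4$, and Theorem~\ref{thm:main} bounds the queries. The rest of this subsection proves the lower bound, and its notation is local.

\paragraph{Parameters.} Let $b$, $c$ and $k$ be the largest powers of two not exceeding $B/4$, $C/12$ and $D/(4\Lambda)$, respectively. Let $J=\lfloor T/(4\Lambda)\rfloor$. Let $\rho$ be the power of $1/2$ with $8\epsilon\le J\rho<16\epsilon$, and put $n=bck/\rho$. Then $b\ge2$, $J\rho\le1/2$, $k\ge3\Lambda$ and $\log n\le\Lambda$.

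\paragraph{The models.} The parameter is $\theta=(v_1,i_1,\dots,v_J,i_J)\in(\{0,1\}\times[n])^J$, and the prior is uniform. A \emph{node} is a binary string $g$ of length between $1$ and $J$. A model assigns to each node an injection $\iota_g:[\rho n]\to[n]$ and a function $z_g:[\rho n]\to[1/\rho]$. The \emph{cell} $(g,i)$ is \emph{marked} if $i=\iota_g(a)$ for some $a$. Its \emph{word} is then $(a,z_g(a))$, written as $\log_2n$ bits.

The data come in $J$ epochs. Epoch $j$ consists of a bit $\sigma_j$ followed by a word $y_j$. Given $\theta$, let $j^*$ be the first $j$ for which $(v_{[j]},i_j)$ is marked, with $j^*=\infty$ if there is none. The epochs are conditionally independent, with the following laws.
\begin{itemize}
\item For $j<j^*$, $\sigma_j=v_j$ and $y_j$ is uniform.
\item For $j=j^*$, $\sigma_j=1-v_j$ and $y_j$ is the word of the marked cell.
\item For $j>j^*$, the pair $(\sigma_j,y_j)$ is uniform.
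\end{itemize}
Each bit is a mini-batch, with one exception: in each word, the $\log_2b$ bits after the first $\log_2c$ bits form a single mini-batch. There are at most $J(1+\log_2n)\le T$ mini-batches, and we pad them to $T$ with constant observations.

For given data, write $y_j=(a_j,e_j)$, and define the \emph{side node} $g_j=(\sigma_{[j-1]},1-\sigma_j)$ and the index $I_j=\iota_{g_j}(a_j)$. Epoch $j$ is a \emph{hit} if $z_{g_j}(a_j)=e_j$. Let $H$ be the number of hits.

\paragraph{The partial posteriors.} Suppose that $\sigma_j$ and $r$ bits of $y_j$ have been observed. Let $\ell(\theta)$ be the likelihood multiplied by $2$ for each bit observed so far. Its support has three parts.
\begin{enumerate}
\item \emph{The main part}, where $v_{[j]}=\sigma_{[j]}$ and $j^*>j$. Here $\ell=2^j$, and the contribution to $\int\ell p$ is $(1-\rho)^j$.
\item \emph{One old block for each hit $j'<j$}, where $j^*=j'$ and $(v_{[j']},i_{j'})=(g_{j'},I_{j'})$. Here $\ell=2^{j'}n$, and the contribution is $(1-\rho)^{j'-1}$.
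\item \emph{One active block for each marked cell $(g_j,i)$ whose word begins with the $r$ observed bits}, where $j^*=j$ and $(v_{[j]},i_j)=(g_j,i)$. Here $\ell=2^{j+r}$, and the contribution is at most $2^r/n$.
\end{enumerate}
There are at most $\max\{\rho n2^{-r},1\}\le n2^{-r}$ active blocks. If $H'$ is the number of old blocks, then
\begin{equation}\label{eq:mass}
\frac{1+H'}2\le\int\ell p\le2+H' .
\end{equation}
After the last epoch, $\int\ell p$ is the density of the data with respect to uniform bits, and it is at most $1+H$.

\paragraph{Every model keeps the promise.} One mini-batch multiplies $\ell$ by at most $b$. Since $H'$ never decreases, \eqref{eq:mass} shows that it divides $\int\ell p$ by at most $4$. Hence $q_t\le4b\,q_{t-1}$ and $\beta_t=0$.

Let $\mu_j$ be the uniform density on $\{v_{[j-1]}=\sigma_{[j-1]}\}$, and let $\mu_{j',i}$ be the uniform density on $\{(v_{[j']},i_{j'})=(g_{j'},i)\}$. On their supports, they equal $2^{j-1}p$ and $2^{j'}np$. During epoch $j$, let $\Hc_t$ consist of the densities $(\mu_j+\mu'+\mu'')/3$. Here each of $\mu',\mu''$ is either $\mu_j$ or an average of at most $k$ densities $\mu_{j',i}$ with $j'\le j$. This family does not depend on the model, and
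\[
\log|\Hc_t|\le2k\log(Jn+1)\le4k\Lambda\le D .
\]
The padded rounds use the last such family.

Suppose that $H\le k$, and let $\mu''$ be the average over the old blocks, if there are any. On those blocks, $\ell p\le H'\mu''$. On the main part, $\ell p\le2c\mu_j$. If $2^r\le c$, the latter bound also holds on the active blocks. Otherwise $2^r\ge bc$, so there are at most $k$ active blocks, and $\ell p\le\mu'$ on them for their average $\mu'$. Dividing by the lower bound in \eqref{eq:mass} gives
\[
q_t\le4c\mu_j+2\mu'+2\mu''\le C\,(\mu_j+\mu'+\mu'')/3 .
\]
Thus $\alpha_t\le\PP(H>k)$. Under uniform data, $H$ is binomial with parameters $J$ and $\rho$, and the actual law of the data has density at most $1+J\le2T$. Therefore
\[
\delta\le T\cdot2T(J\rho)^{k+1}\le T^22^{-k}\le T^2e^{-2\Lambda}\le\epsilon/8 .
\]

\paragraph{The hits are hard to find.} Choose all $\iota_g$ and $z_g$ independently and uniformly. Let $\PP$ be the joint law of the model and its data. Let $\PP_0$ be the law under which the data are instead uniform and independent of the model. We have seen that $d\PP/d\PP_0\le1+H$.

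Consider an algorithm that makes at most $Q$ queries, and count its output as one more query. We let a query at $\theta$ reveal which of the cells $(v_{[j]},i_j)$ are marked, together with their words. This determines the distribution of the data under $\theta$. No side node is a prefix of another, so a query touches at most one side node. If $Q_j$ is the number of distinct cells revealed at $g_j$, then $\sum_jQ_j\le Q+1$.

Let $O_j$ be the event that $(g_j,I_j)$ is revealed. Under $\PP_0$, until this happens, $I_j$ is uniform over the unrevealed cells of $g_j$. Each of the first $n/2$ cells revealed there is therefore the right one with conditional probability at most $2/n$. It follows that
\[
\PP_0(O_j)\le\frac2n\,\EE_0Q_j+\PP_0(Q_j>n/2)\le\frac4n\,\EE_0Q_j .
\]
The event $O_j$ does not depend on $z_{g_j}(a_j)$, because this value is first read when $O_j$ occurs. So under $\PP_0$ it is independent of whether epoch $j$ is a hit. Let $O$ be the event that $O_j$ occurs for some hit $j$. Then $\PP_0(O)\le4\rho(Q+1)/n$. Using $(H-1)_+\le\binom H2$, we get
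\[
\PP(O)\le\EE_0[(1+H)\one_O]\le2\,\PP_0(O)+\EE_0(H-1)_+\le\frac{8\rho(Q+1)}n+\frac{(J\rho)^2}2 .
\]

Let $F$ be the set of parameters with $j^*<\infty$ and positive posterior probability. An output in $F$ implies $O$. On the other hand,
\[
\EE\,q^*(F)=\PP(j^*<\infty\text{ for }\theta^*)=1-(1-\rho)^J\ge J\rho-(J\rho)^2/2 .
\]
If $Q+1\le Jn/32$, then
\[
\EE\,TV(q^*,\hat q)\ge\EE\,q^*(F)-\PP(O)\ge J\rho-(J\rho)^2-J\rho/4\ge J\rho/4\ge2\epsilon .
\]
This is an average over models, so it holds for at least one of them. Consequently,
\[
Q^*+1>\frac{Jn}{32}\ge\frac{bckJ^2}{512\,\epsilon}.
\]
The bounds $b\ge B/8$, $c\ge C/24$, $k\ge D/(8\Lambda)$ and $J\ge T/(8\Lambda)$ finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:need}}

Let $p$ be uniform on $\{0,1\}^T$, and let $\Hc$ consist of the equal mixtures of $p$ and a point mass. Every convex combination of $p$ and a point mass is at most twice a member of $\Hc$.

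(a) The observations are independent bits. They always equal $1$ under a hidden point $\theta^\circ$, and they are fair under every other parameter. If all observed bits are $1$, then $q_t$ gives relative weight $2^t$ to $\theta^\circ$ and weight $1$ to every other point.

(b) Let $\tau$ be a hidden permutation of $\{0,1\}^T$. The data equal $\tau(\theta)$ with probability $1/2$ and are uniform otherwise. Their marginal law is uniform for every $\tau$. The density $\pi_t$ gives relative weight $(2^T+1)^{t/T}$ to $\theta^\circ=\tau^{-1}(X)$ and weight $1$ to every other point.

In both cases the stated conditions hold and $q^*(\theta^\circ)\ge1/2$. Choose the hidden point, or the hidden permutation, uniformly. Until $\theta^\circ$ is queried, it is uniform over the points not yet queried. An algorithm with $Q$ queries therefore outputs it with probability at most $(Q+1)2^{-T}$, and its average error is at least $1/2-(Q+1)2^{-T}$. \qed

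\section{Growing Mini-batches}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
Once $j\ge8VL$, every mini-batch except possibly the last multiplies $j$ by at least $1+1/(16VL)$. This gives the bound on $T$. A mini-batch with one point has $\beta_t=0$, since $B\ge V$. Consider now a mini-batch $t$ with at most $j/(8VL)$ points, which follows $j$ points. Put $\xi=\epsilon/(12N)$, so that $L=\log(\Gamma/\xi^2)$.

Draw $\theta'$ from $q_{t-1}$, so that $\theta^*$ and $\theta'$ are i.i.d.\ given $x_{[t-1]}$. Let $g=q_{t-1}/p$. By \eqref{eq:mart} and Jensen's inequality, $\EE g(\theta^*)=\EE\int q_{t-1}^2/p\le\Gamma$. So both $g(\theta^*)$ and $g(\theta')$ are at most $\Gamma/\xi$, except with probability $2\xi$. Where these bounds hold, the joint density of $(\theta^*,\theta',x_{[t-1]})$ satisfies
\[
p(\theta^*)p(\theta')\,Z_{t-1}\,g(\theta^*)g(\theta')\le\frac\Gamma\xi\,p(\theta^*)p(\theta')\sqrt{p(x_{[t-1]}|\theta^*)\,p(x_{[t-1]}|\theta')} .
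\]
Let $d_H^2=1-\int\sqrt{p(z|\theta^*)p(z|\theta')}\,dz$. The square root above integrates over $x_{[t-1]}$ to $(1-d_H^2)^j$. Hence
\[
\PP(d_H^2>L/j)\le2\xi+(\Gamma/\xi)e^{-L}=3\xi .
\]
By Markov's inequality, the set $S=\{\theta':d_H^2\le L/j\}$ has $q_{t-1}(S)\ge1/2$ except with probability $6\xi$.

For two densities with $f\le Vf'$, we have $\int(f-f')^2/f'\le4V\int(\sqrt f-\sqrt{f'})^2$. So for $\theta'\in S$,
\[
\int\frac{p(x_t|\theta^*)^2}{p(x_t|\theta')}\,dx_t\le\Big(1+\frac{8VL}j\Big)^{j/(8VL)}\le e .
\]
When $q_{t-1}(S)\ge1/2$, Jensen's inequality gives
\[
\frac{q_t(\theta^*)}{q_{t-1}(\theta^*)}=\frac{p(x_t|\theta^*)}{\int p(x_t|\theta')q_{t-1}(\theta')\,d\theta'}\le2\,\EE_{\theta'\sim q_{t-1}|S}\,\frac{p(x_t|\theta^*)}{p(x_t|\theta')} .
\]
Given $\theta^*$ and $x_{[t-1]}$, the right side has mean at most $2e$. Therefore
\[
\beta_t=\PP\big(q_t(\theta^*)>Bq_{t-1}(\theta^*)\big)\le6\xi+2e/B .
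\]
Summing over $t\le T\le N$ gives $\sum_t\beta_t\le\epsilon$.
\end{proof}

\section{Derivation Details for the Examples}\label{app:learn}

\paragraph{Finite families.} We use the progressive mixture estimator; see \cite{yang}. Put a uniform prior on $\Hc_t$. Let $h^{(i)}$ be the predictive density after $i$ sample points, and let $\hat h$ be the average of $h^{(0)},\dots,h^{(m)}$. For i.i.d.\ points $\theta_1,\dots,\theta_{m+1}$ from $\nu$ and any $h\in\Hc_t$ with $KL(\nu\|h)<\infty$,
\[
\prod_{i=0}^mh^{(i)}(\theta_{i+1})\ge\frac1{|\Hc_t|}\prod_{i=0}^mh(\theta_{i+1}).
\]
Taking logarithms and expectations, and using convexity, gives $\EE\,KL(\nu\|\hat h)\le KL(\nu\|h)+\log|\Hc_t|/(m+1)$. If $\log|\Hc_t|\le D$, this learner is thus $(\lceil D\rceil,1)$-accurate on every $\nu$.

\begin{proof}[Proof of Corollary~\ref{cor:query}]
Let $\Hc_t$ consist of the partial posteriors of those candidate models for which they are defined. Forming this family needs no queries, and it contains $q_t$. Apply Theorems~\ref{thm:main} and~\ref{thm:strong} with $C=1$, $\kappa_t=0$ and $n=\lceil2A/\epsilon\rceil$.
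\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Take $C=C_2T/\epsilon$. By \eqref{eq:klc}, we may set $\kappa_t=\epsilon/T$ when the assumed $h$ exists, and $\kappa_t=\infty$ otherwise. Then $\delta\le3\epsilon$. By Theorems~\ref{thm:main} and~\ref{thm:strong}, it remains to give polynomial-time learners with $\Delta=2$ and polynomial $m$.

\emph{Discrete families.} All three consist of Bayesian networks with at most $r=O(1)$ parents per variable. A maximum likelihood network can be found in polynomial time, by \cite{chowliu} for trees and by enumerating parent sets in the other cases. The learner finds one and clips its conditional probabilities to $[1/(2d),1-1/(2d)]$. Clipping stays within the family and lowers the density at any point by a factor of at most $2$.

The log-density of a clipped network is a sum of $d$ functions, each depending on at most $r+1$ bits and bounded by $\log 2d$ in absolute value. Apply Hoeffding's inequality to the frequencies of the at most $(2d+1)^{r+1}$ patterns on such sets of bits. For $m=O(d^2\log^32d)$, with probability at least $1/2$, the empirical and expected log-likelihoods of every clipped network differ by at most $1/4$. Comparing with the clipped version of any member of the family, the excess $KL$-divergence is at most $2\log2+1/2\le2$.

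\emph{Gaussians.} The learner returns the Gaussian with the sample mean and covariance, or any fixed Gaussian if that covariance is singular. Let $\nu=q_t|U$ with $q_t(U)\ge\max\{\eta,\kappa_t\}$. Some Gaussian $h$ satisfies $\int\nu^2/h\le G:=C_2/\eta^2$, and we choose affine coordinates in which $h=\mathcal N(0,I)$.

By the Cauchy--Schwarz inequality, $\nu(S)\le\sqrt{G\,h(S)}$ for every set $S$. A slab of half-width $1/(4G)$ therefore has $\nu$-probability at most $1/2$, so $\nu$ has variance at least $1/(32G^2)$ in every direction. The same inequality gives $\EE_\nu\|\theta\|^4=O(\sqrt G\,d^2)$.

Now change coordinates so that $\nu$ has mean zero and identity covariance. The two bounds show that $\EE_\nu\|\theta\|^4=O(G^5d^2)$ in these coordinates. Take $m=O(G^5d^2)$. By Chebyshev's inequality, with probability at least $1/2$, the sample mean has norm at most $1/10$ and the sample covariance is within $1/5$ of $I$ in Frobenius norm. Gaussian log-densities are quadratic, so every Gaussian $h'$ satisfies
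\[
KL(\nu\|h')=KL\big(\nu\|\mathcal N(0,I)\big)+KL\big(\mathcal N(0,I)\|h'\big).
\]
The excess divergence of the learner's output $\hat h$ is thus $KL(\mathcal N(0,I)\|\hat h)\le1$.
\end{proof}

\end{document}
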